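# Correlation and regret-matching in markets without transferable utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart and Mas-Colell (2015) showed that the correlated equilibria of a trading game with a market-maker are Walrasian on average when utilities are quasilinear, and that this can fail otherwise. We change the game and remove quasilinearity. Utilities need only be concave and monotone, and a compact set containing some Walrasian outcome must be given. Our game is continuous, has compact finite-dimensional action sets, and uses lotteries out of equilibrium. Its correlated equilibria yield exactly the lotteries over the Walrasian outcomes in the given set, and unconditional regret-matching is close to these outcomes in all but a vanishing fraction of periods. As in the earlier game, the market-maker's payoff is not his utility. With at least four agents, two of whom have infinite-dimensional action sets, we obtain the result on correlated equilibria also when every agent maximizes his expected utility.

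*JEL classification:* C72, C73, D51

*Keywords:* Walrasian equilibrium; Correlated equilibrium; Regret-matching; Implementation; Income effects

## 1. Introduction

This paper asks whether correlated equilibria, and the regret-based dynamics associated with them, can single out the Walrasian outcomes when utility is not transferable. Hart and Mas-Colell (2015), henceforth HM, study a game in which traders choose quantities and one agent, the market-maker, chooses prices. For quasilinear economies they prove that the expected outcome of every correlated equilibrium is Walrasian (their Theorem 16), and that regret-matching leads to Walrasian outcomes (their Propositions 20 and 21). They ask about other classes, such as gross substitutes. Their Example 6 has a non-Walrasian mixed equilibrium with Cobb–Douglas preferences, so an extension of their theorem to general economies needs a different game.

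Section 2 sets out the model. Utilities are concave and monotone, and we fix a compact set of outcomes that contains a Walrasian one. No substitutability, smoothness, or uniqueness is assumed. Section 3 describes the game: the market-maker quotes prices and an allocation, and each trader simultaneously submits one limit order.

Section 4 contains the main result, Theorem 1. In every correlated equilibrium the realized outcome is Walrasian with probability one. The same holds for every Hannan equilibrium that avoids certain strictly dominated orders. When goods are indispensable, consumption can also be kept positive out of equilibrium, which HM's game does not do.

Section 5 turns to dynamics. Unconditional regret-matching spends almost all periods near the Walrasian outcomes, and a deterministic procedure approaches them period by period. We give rates for both; they deteriorate with the number of goods.

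In Section 6 we dispense with the special objective of the market-maker. For four or more agents we construct a compact continuous game, now infinite-dimensional, in which all payoffs are expected utilities and all correlated equilibria are Walrasian. The classical mechanisms of Hurwicz (1979), Schmeidler (1980), and Postlewaite and Wettstein (1989) concern pure Nash equilibria. The closest result we know for correlated equilibria, due to Banerjee et al. (2025), covers general Maskin-monotonic rules but assumes finitely many preference profiles and quasilinear utility.

## 2. The economic model

The agents are $N=\{1,\dots,n\}$, with $n\ge2$, and there are $m$ goods. Write $\|\cdot\|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and $[r]_+=\max\{r,0\}$. Agent $i$ has a von Neumann–Morgenstern utility $u^i:\mathbb R^m\to\mathbb R$ over net trades. We assume:

- $u^i$ is concave.
- $u^i$ is nondecreasing, and $u^i(x+r\mathbf 1)>u^i(x)$ for all $x$ and all $r>0$.

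Prices are normalized so that $p\ge0$ and $p\cdot\mathbf 1=1$. An *outcome* is $\theta=(x^1,\dots,x^n,p)$ with $\sum_i x^i=0$. It is a *quote* if $p\cdot x^i=0$ for all $i$. A quote is *Walrasian* if $p\cdot w\le0$ implies $u^i(w)\le u^i(x^i)$ for all $i$.

Fix a compact set $\Theta$ of quotes, and let $W$ be the set of its Walrasian elements. We assume throughout:

**(W)** The set $W$ is nonempty.

For their dynamics HM assume a bound on the individually rational allocations. In that setting one may take for $\Theta$ all quotes that respect the bound. Then (W) holds and $W$ contains every Walrasian outcome (HM, Corollary 4 and footnote 12).

Let $X^i$ be the set of bundles that $i$ gets in $\Theta$, and let $b_0$ bound their norms for all $i$. Let $L\ge1$ be a Lipschitz constant for each $u^i$ on the convex hull of the points within distance 3 of $X^i$. The cost of forfeiting one unit of every good is
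$$F^i(x):=u^i(x)-u^i(x-\mathbf 1).$$
By compactness there is $\kappa>0$ with $\kappa\le F^i\le L$ on $X^i$ for all $i$. The letter $C$ denotes constants, not always the same, that depend only on $m,b_0,L,\kappa$.

The *dissatisfaction* of $i$ with the quote $\theta$ is
$$\Delta^i(\theta):=\max\{u^i(x^i+v)-u^i(x^i):\ \|v\|\le1,\ p\cdot v\le0\}\in[0,L].$$
By concavity, $\theta$ is Walrasian if and only if $\Delta^i(\theta)=0$ for all $i$.

Put $d^i(\theta,\bar\theta):=\|x^i-\bar x^i\|+\|p-\bar p\|_1$. The function $\Delta^i$ is $2L$-Lipschitz for $d^i$. Indeed, if $v$ is feasible at $\theta$ and $r=\|p-\bar p\|_1$, then $(v-r\mathbf 1)/(1+r)$ is feasible at $\bar\theta$ and lies within $2r$ of $v$. Since $(x^i,p)$ ranges over a bounded subset of an affine space of dimension $2m-1$, for every $r\in(0,1]$
$$\Theta\text{ splits into at most }Cr^{-(2m-1)}\text{ Borel cells of }d^i\text{-diameter at most }r.\tag{1}$$

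## 3. A game with limit orders

In the game $\mathcal L$, agent $n$ is the *market-maker*, and his action is a quote $a^n=\theta\in\Theta$. Every other agent $i$ is a *trader*, and his action is an *order*
$$a^i=(c,w,\delta,\lambda),\qquad c\in X^i,\quad\|w-c\|\le2,\quad\delta,\lambda\in[0,1].$$
The order asks for the bundle $w$, provided that the quoted bundle is within $\delta$ of $c$ and $w$ is affordable. We call $\lambda$ its *size*, and call the order *null* if $\lambda=0$. Put
$$\varphi^i(a^i,\theta):=\big[\min\{\delta-\|x^i-c\|,\ -p\cdot w\}\big]_+,\qquad f^i(a^i,\theta):=\tfrac14\lambda\,\varphi^i(a^i,\theta).$$

Independently across traders, $i$ receives

- the bundle $w$ with probability $f^i$ (his order is filled);
- the bundle $x^i-\mathbf 1$ with probability $2\delta f^i+\lambda^2/4$ (he pays a fee);
- the quoted bundle $x^i$ otherwise.

The first two probabilities add up to at most $\lambda$. The market-maker takes the opposite side of all these trades, and the price vector is $p$. Thus markets clear after every play.

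A trader's payoff is his expected utility. It equals $g^i=u^i(x^i)+h^i(a^i,\theta)$, where
$$h^i=\tfrac14\big(\lambda\sigma^i-\lambda^2F^i(x^i)\big),\qquad \sigma^i:=\varphi^i\cdot\big(u^i(w)-u^i(x^i)-2\delta F^i(x^i)\big).\tag{2}$$
Note that $\sigma^i$ does not depend on $\lambda$. The market-maker wants a quote that suits him and at which no order is filled:
$$g^n:=-\Delta^n(\theta)-\sum_{i\ne n}f^i(a^i,\theta).$$
The action sets $A^i$ are compact and finite-dimensional, and the payoffs are Lipschitz.

**Remarks.** *(a)* The game respects HM's requirements. There is no outside player, markets always clear, and no trader can move prices. The rules depend only on $\Theta$, and each payoff involves only that player's own utility function. The term $-\Delta^n$ is the local version of HM's objective for the market-maker (see their footnote 4).

*(b)* Letting an agent object to a proposal by naming an alternative goes back to Maskin (1999), and small lotteries and fines to Abreu and Matsushima (1992). Banerjee et al. (2025) also penalize a proposer who is challenged. Here an objection must cover a whole neighborhood of quotes, and yet must not block a Walrasian one. The fee $2\delta f^i$ achieves this for all our utility functions at once.

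## 4. Correlated equilibria

Let $\mu$ be a probability distribution on $A=\prod_iA^i$. It is a *correlated equilibrium* if no player gains in expectation by replacing his action with a Borel function of it. The *regret* of player $i$ at $\mu$ is
$$\max_{b^i\in A^i}\mathbb E_\mu\big[g^i(b^i,a^{-i})-g^i(a)\big],$$
and $\mu$ is a *Hannan equilibrium* if no player's regret is positive.

An order is a *bluff* if $\lambda>0$ and $u^i(w)<u^i(c+\delta\mathbf 1)$. A trader can recognize his bluffs from his own utility function.

**Theorem 1.** *Assume (W). For a distribution $\mu$ on the action profiles of $\mathcal L$, the following are equivalent:*

1. *$\mu$ is a correlated equilibrium;*
2. *$\mu$ is a Hannan equilibrium in which bluffs have probability zero;*
3. *with probability one, the quote is in $W$ and all orders are null.*

*Consequently, the set of pure Nash equilibrium outcomes is $W$. The outcome distributions of the correlated equilibria, and also those of the mixed Nash equilibria, are exactly the lotteries over $W$.*

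The proof rests on two lemmas about a single agent, whose index we drop. The first shows that bluffs are strictly dominated, and that only bluffs are filled at Walrasian quotes.

**Lemma 2.** *Let $a=(c,w,\delta,\lambda)$ be an order and let $\theta\in\Theta$.*

*(i) $\sigma\le3\varphi\,\Delta(\theta)$, and hence $h\le3Lf-\kappa\lambda^2/4$.*

*(ii) If $a$ is a bluff, then $h\le-\kappa\lambda^2/4$.*

*(iii) If $a$ is not a bluff and $\theta\in W$, then $f=0$.*

**Proof.** All claims are clear when $\varphi=0$. So let $\varphi>0$, which means that $\|x-c\|<\delta$ and $p\cdot w<0$.

(i) The vector $v=(w-x)/3$ satisfies $\|v\|\le1$ and $p\cdot v<0$. By concavity,
$$u(w)-u(x)\le3\big(u(x+v)-u(x)\big)\le3\Delta(\theta).$$
Now use (2).

(ii) We have $c+\delta\mathbf 1\le x+2\delta\mathbf 1$. The concave function $r\mapsto u(x+r\mathbf 1)$ has average slope $F(x)$ on $[-1,0]$, and so
$$u(w)<u(c+\delta\mathbf 1)\le u(x+2\delta\mathbf 1)\le u(x)+2\delta F(x).$$
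Thus $\sigma\le0$.

(iii) If $\lambda>0$ then $u(w)\ge u(c+\delta\mathbf 1)\ge u(x)$. For small $r>0$ the bundle $w+r\mathbf 1$ is then affordable and strictly better than $x$, contradicting $\theta\in W$. Hence $\lambda=0$. □

The second lemma shows that a dissatisfied agent has a profitable order, however uncertain he is about the quote.

**Lemma 3.** *(i) Let $0<\eta\le\Delta(\bar\theta)$ and $\delta=\eta/(8L)$. There are $c,w$ such that the orders $(c,w,\delta,\lambda)$ satisfy, at every $\theta\in\Theta$,*
$$\sigma\ge\tfrac12\eta\,\varphi\qquad\text{and}\qquad\varphi\ge\delta-d(\theta,\bar\theta).$$

*(ii) Let $\theta$ be a random element of $\Theta$, and put $\gamma:=\max_a\mathbb E[h(a,\theta)]\ge0$. Then*
$$\mathbb E[\Delta(\theta)]\le C\gamma^{1/(4m+4)}.$$

**Proof.** (i) Let $v$ attain the maximum in $\Delta(\bar\theta)$. Take $c=\bar x$ and $w=\bar x+v-\delta\mathbf 1$; this is allowed because $\delta\le1/8$. If $\varphi>0$ then $\|x-\bar x\|<\delta$, so
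$$u(w)-u(x)-2\delta F(x)\ge\eta-L\delta-L\delta-2L\delta=\eta/2.$$
This gives the first inequality. Since $p\cdot x=0$ and $\bar p\cdot v\le0$,
$$-p\cdot w=\delta+p\cdot(x-\bar x)-p\cdot v\ge\delta-\|x-\bar x\|-\|p-\bar p\|_1,$$
which gives the second.

(ii) Fix $\eta\in(0,L]$, and put $\delta=\eta/(8L)$ and $\pi=\mathbb P[\Delta(\theta)\ge\eta]$. Suppose that $\pi>0$. By (1), the set $\{\Delta\ge\eta\}$ has a subset of diameter at most $\delta/2$ and probability at least $\pi\eta^{2m-1}/C$. Apply (i) at a point $\bar\theta$ of this subset. Then $\sigma\ge0$ everywhere and $\sigma\ge\eta\delta/4$ on the subset, so
$$S:=\mathbb E[\sigma]\ge\pi\eta^{2m+1}/C.$$
By Lemma 2(i), $S\le3L$. Taking $\lambda=S/(3L)$ gives
$$\gamma\ge\tfrac14(\lambda S-\lambda^2L)=S^2/(18L).$$
Hence $\pi\le C\gamma^{1/2}\eta^{-(2m+1)}$, which holds also when $\pi=0$. Therefore
$$\mathbb E[\Delta(\theta)]\le\eta+L\pi\le\eta+C\gamma^{1/2}\eta^{-(2m+1)}.$$
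If $\gamma=0$, let $\eta\to0$. Otherwise take $\eta=\gamma^{1/(4m+4)}$; should this exceed $L$, the claim follows from $\Delta\le L$. □

We measure the *error* of an action profile by
$$\operatorname{err}(a):=\sum_{i\in N}\Delta^i(\theta)+\sum_{i\ne n}\lambda^i.$$
This continuous function vanishes exactly when $\theta\in W$ and all orders are null. It also bounds the probability that the realized outcome differs from the quote.

**Proposition 4.** *Assume (W), and let $\varepsilon\ge0$. Suppose that at $\mu$ every player's regret is at most $\varepsilon$, and that $\mathbb E_\mu[\lambda^i\,1_{\{a^i\text{ is a bluff}\}}]\le\varepsilon$ for every trader $i$. Then*
$$\mathbb E_\mu[\operatorname{err}]\le Cn\,(n\varepsilon)^{1/(4m+4)}.$$

**Proof.** Since $\operatorname{err}\le n(L+1)$, we may assume $n\varepsilon\le1$. Let the market-maker deviate to a fixed $\theta^*\in W$. By Lemma 2(iii) only bluffs are then filled, so his expected payoff is at least $-(n-1)\varepsilon/4$. The bound on his regret yields
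$$\mathbb E\Big[\Delta^n(\theta)+\sum_{i\ne n}f^i\Big]\le n\varepsilon.\tag{3}$$

For a trader $i$, let $\gamma^i$ be as in Lemma 3(ii), with $\theta$ distributed according to $\mu$. His regret is $\gamma^i-\mathbb E[h^i]$. Lemma 2(i) and (3) give
$$\gamma^i+\tfrac14\kappa\,\mathbb E[(\lambda^i)^2]\le\varepsilon+3L\,\mathbb E[f^i]\le4Ln\varepsilon.$$
Both terms on the left are nonnegative. Thus $\mathbb E[\lambda^i]\le C(n\varepsilon)^{1/2}$, and $\mathbb E[\Delta^i]\le C(n\varepsilon)^{1/(4m+4)}$ by Lemma 3(ii). Sum these bounds, and use (3) for $\Delta^n$. □

**Proof of Theorem 1.** A correlated equilibrium is a Hannan equilibrium. If a trader bluffed with positive probability, then by Lemma 2(ii) he would gain by replacing each bluff with a null order. So statement 1 implies statement 2. Proposition 4 with $\varepsilon=0$ shows that 2 implies 3.

At a profile with $\theta\in W$ and null orders, the market-maker gets his highest possible payoff, 0. By Lemma 2(i), no trader has an order with $h^i>0$. The profile is thus a pure Nash equilibrium, and any distribution over such profiles is a correlated equilibrium. So 3 implies 1.

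Finally, under 3 the outcome equals the quote. Any lottery over $W$, played against fixed null orders, is a product distribution satisfying 3, and hence a mixed Nash equilibrium. □

**Remarks.** *(a)* A public lottery over pure Nash equilibria is always a correlated equilibrium. No game whose pure Nash outcomes are $W$ can therefore have fewer correlated equilibrium outcome distributions than $\mathcal L$.

*(b)* HM's proof uses the socially concave games of Even-Dar et al. (2009). The pure Nash equilibria of such a game form a convex set (apply HM's Theorem 9 to a mixture of two of them). With a continuous outcome function, that method cannot cover an economy in which $W$ is disconnected.

*(c)* In the quasilinear case HM's conclusion holds for all Hannan equilibria of their game. We claim nothing about Hannan equilibria that use bluffs. Section 5 shows that regret-matching discards bluffs on its own.

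### 4.1. Nonnegative consumptions

Consider the economies of HM's Section 3.2. Consumption sets are $\mathbb R^m_+$ and endowments $e^i$ are strictly positive. Utilities are continuous and concave, vanish on the boundary, and are positive and strictly increasing in the interior. The individually rational consumptions then lie in a compact subset of the open orthant.

Choose the units of the goods so that all coordinates of these consumptions are at least $3n$. Let $\Theta$ consist of the quotes with $e^i+x^i\ge3n\mathbf 1$ for all $i$. This compact set contains every Walrasian outcome, and (W) holds by the standard existence theorem.

A trader always ends within distance 3 of his quoted bundle, and the market-maker within $3(n-1)$. So all consumptions are positive after every play. Our proofs use $u^i$ only on the convex hull of the points within distance 3 of $X^i$, which corresponds to a compact set of interior consumptions. The results of this section and the next therefore apply unchanged. The construction needs the endowments and a positive lower bound on the individually rational consumptions.

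## 5. Regret-matching dynamics

Let $\mathcal L$ be played repeatedly, with action profile $a_t$ and quote $\theta_t$ in period $t$. Past actions are observed. For $b^i\in A^i$ put
$$D^i_T(b^i):=\frac1T\sum_{t=1}^T\big(g^i(b^i,a_t^{-i})-g^i(a_t)\big),\qquad R^i_T:=[D^i_T]_+.$$

Fix a probability measure $\nu^i$ with full support on $A^i$. Under *unconditional regret-matching* (Hart and Mas-Colell, 2000), player $i$ draws $a^i_{T+1}$ from the distribution whose $\nu^i$-density is proportional to $R^i_T$. Given the history, the players draw independently. In period 1, and whenever $R^i_T\equiv0$, a trader submits a null order and the market-maker picks any quote.

For the rate we use the following condition.

**(V)** There are $\alpha,k>0$ such that, for every $i$, every ball of radius $r\le1$ centered in $A^i$ has $\nu^i$-measure at least $\alpha r^k$.

Such measures always exist: mix the uniform distributions on smallest $2^{-s}$-nets of $A^i$ with weights $2^{-s}$, $s\ge1$.

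**Theorem 5.** *Assume (W). If all agents use unconditional regret-matching in $\mathcal L$, then almost surely*
$$\frac1T\sum_{t=1}^T\operatorname{err}(a_t)\to0.$$
*In particular, for each neighborhood of $W$, the fraction of periods with a quote outside it tends to zero. Under (V), the expected average error is $O\big(T^{-1/(8(k+2)(m+1))}\big)$.*

**Proof.** We first show that $\rho^i_T:=\max R^i_T$ tends to zero. This step adapts the standard argument (cf. HM, Proposition 11 and Theorem 12). Drop the index $i$, put $r_t(b)=g(b,a_t^{-i})-g(a_t)$, and let $B$ bound all $|r_t|$. Pointwise on the action set,
$$(T+1)^2R_{T+1}^2\le(TR_T+r_{T+1})^2\le T^2R_T^2+2TR_Tr_{T+1}+B^2.$$
By the definition of the strategy, $\int R_Tr_{T+1}\,d\nu$ has mean zero given the history and the others' actions in period $T+1$. Hence
$$\mathbb E\int R_T^2\,d\nu\le B^2/T.\tag{4}$$

These bounds are summable along $T=s^2$, so $\int R_{s^2}^2\,d\nu\to0$ almost surely. For $s^2\le T<(s+1)^2$ we have $|R_T-R_{s^2}|\le2B(T-s^2)/T$, so the whole sequence converges.

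The functions $R_T$ have a common Lipschitz constant $\Lambda$, which we take to exceed $B$. Thus $R_T\ge\rho_T/2$ on a ball of radius $\rho_T/(2\Lambda)$. By compactness and full support, balls of any fixed radius have measure bounded away from zero. Therefore $\rho_T\to0$ almost surely. Under (V), $\rho_T^{k+2}$ is at most a constant times $\int R_T^2\,d\nu$, and then (4) gives $\mathbb E[\rho_T]=O(T^{-1/(k+2)})$.

We next bound the bluffs. If trader $i$ submits a bluff $b$ of size $\lambda$ in period $T+1$, then almost surely $D^i_T(b)>0$. By Lemma 2(ii), a null order $o$ satisfies $D^i_T(o)\ge D^i_T(b)+\kappa\lambda^2/4$. Hence
$$\lambda\le2\sqrt{\rho^i_T/\kappa}.$$

The empirical distribution of $a_1,\dots,a_T$ thus meets the hypotheses of Proposition 4 with
$$\varepsilon_T=\sum_{i\in N}\Big(\rho^i_T+\frac2T\sum_{t<T}\sqrt{\rho^i_t/\kappa}\Big),$$
which tends to zero almost surely. This proves the first claim. The second follows because $\sum_i\Delta^i$ is bounded away from zero outside any neighborhood of $W$. Under (V) we have $\mathbb E[\varepsilon_T]=O(T^{-1/(2k+4)})$, and Jensen's inequality gives the rate. □

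**Remark.** Proposition 4 applies equally to any strategies that never bluff and whose regrets vanish. The agents need not use the same rule.

### 5.1. Deterministic dynamics

HM obtain convergence of the period-by-period outcome when utilities are quasilinear, with a strictly concave and differentiable nonlinear part. In $\mathcal L$ a different deterministic procedure achieves this without those conditions.

Start with null orders and any quote. In period $T+1$, each trader submits a best reply to $\theta_T$, and the market-maker picks a quote that maximizes $D^n_T$. Ties are broken arbitrarily.

**Proposition 6.** *Assume (W). Under this procedure, for every $\eta\in(0,1]$ there are at most $Cn\,\eta^{-(4m-2)}$ periods $t$ with $\max_i\Delta^i(\theta_t)\ge\eta$. Moreover $\operatorname{err}(a_t)\to0$, and so $\theta_t$ converges to the set $W$.*

**Proof.** A best reply is never a bluff. By Lemma 2(iii), a Walrasian quote would have given the market-maker payoff 0 in every period. The same is then true of his choice $\theta_{T+1}$ in periods $1,\dots,T$. That is,
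$$\Delta^n(\theta_{T+1})=0,\qquad f^i(a^i_t,\theta_{T+1})=0\quad\text{for all }t\le T\text{ and }i\ne n.\tag{5}$$

Suppose that $\Delta^i(\theta_t)\ge\eta$ for a trader $i$. By Lemma 3(i), some order has $\sigma^i\ge\eta^2/(16L)$ at $\theta_t$. The maximum of $h^i$ over $\lambda$ is zero for $\sigma^i\le0$ and strictly increasing in $\sigma^i\ge0$. So the best reply $a^i_{t+1}$ maximizes $\sigma^i$ and has positive size. By Lemma 2(i),
$$\varphi^i(a^i_{t+1},\theta_t)\ge\eta^2/(48L^2).$$

By (5), $\varphi^i(a^i_{t+1},\theta_s)=0$ for all $s\ge t+2$. Since $\varphi^i(a^i_{t+1},\cdot)$ is $(b_0+2)$-Lipschitz for $d^i$,
$$d^i(\theta_s,\theta_t)\ge r:=\frac{\eta^2}{48L^2(b_0+2)}\qquad\text{for all }s\ge t+2.$$
A cell of diameter at most $r/2$ is therefore visited in at most two periods with $\Delta^i\ge\eta$. The count follows from (1) and (5).

It follows that $\Delta^i(\theta_t)\to0$ for all $i$. By (2) and Lemma 2(i), a best reply has size $\lambda^i_{t+1}\le3\Delta^i(\theta_t)/(2\kappa)$, so the sizes tend to zero too. □

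**Remarks.** *(a)* Nonstrategic price processes that find equilibria in general economies are known; see Smale (1976), Herings (1997), and Tourky and Yannelis (2026). They take reports of excess demand as given. Discarding proposals that agents have rejected is in the spirit of Crockett et al. (2008). In Theorem 5, by contrast, each agent applies a general-purpose learning rule to his own payoff.

*(b)* The instability theorem of Jordan (1986) concerns adjustment rules that respond to current strategies only. Ours use the history of play.

*(c)* The bound in Proposition 6 is exponential in $m$. For processes that observe only prices and excess demands, Papadimitriou and Yannakakis (2010) rule out bounds polynomial in $m$ and the inverse accuracy. Goktas et al. (2025) obtain polynomial rates under the weak axiom and bounded elasticities. We do not claim that our exponents are the best possible.

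## 6. A game in which every agent maximizes his utility

A market-maker who cared only about his consumption would slant the quote in his favor. We now divide his task between two *dealers*, agents 1 and 2, each of whom consumes according to the other's quote. We work in the model of Section 2, with $n\ge4$.

Let $Z\subset[0,1]$ be the Cantor set. Fix a continuous map $\psi$ from $Z$ onto $\Theta$; such a map exists onto every nonempty compact metric space. Let $\Pi$ be the set of distribution functions on $[0,1]$ of probability measures on $Z$. It is convex, and it is compact and metrizable under weak convergence.

For $G\in\Pi$, write $f^i(a^i,G)$, $h^i(a^i,G)$, and $F^i(G)$ for the expectations of $f^i(a^i,\theta)$, $h^i(a^i,\theta)$, and $F^i(x^i)$ when $\theta=\psi(z)$ and $z$ has distribution $G$. Put $j(1)=2$, and $j(i)=1$ for $i\ne1$.

In the game $\mathcal D$ every agent $i\in N$ submits an order $a^i$. The dealers also announce $G^1,G^2\in\Pi$, and their disagreement is
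$$Q:=\int_0^1\big(G^1(z)-G^2(z)\big)^2dz\le1.$$
The outcome is determined in three steps.

1. A number $\xi$ is drawn uniformly from $(0,1)$. Dealer $j$'s quote is $\theta^j=\psi(\min\{z:G^j(z)\ge\xi\})$. Each agent $i$ is provisionally given his bundle in $\theta^{j(i)}$. The prices are those of $\theta^1$.
2. Independently, an agent $i$ is drawn uniformly and a fair coin is tossed. On heads, $i$'s order is processed against $\theta^{j(i)}$ as in Section 3. On tails, dealer $j(i)$ forfeits $\mathbf 1$ with probability $\big(Q+f^i(a^i,G^{j(i)})\big)/2$.
3. The bundle of agent $n$, or of agent $n-1$ if $i=n$, is reset so that markets clear.

Every agent's payoff is his expected utility. Weak convergence of distribution functions implies convergence of their quantiles almost everywhere. Hence the outcome distribution and the payoffs are continuous in the actions.

**Theorem 7.** *Assume (W) and $n\ge4$. In every correlated equilibrium of $\mathcal D$ the outcome lies in $W$ with probability one. Conversely, every lottery over $W$ is the outcome distribution of a pure Nash equilibrium of $\mathcal D$.*

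**Proof.** An agent's provisional bundle does not depend on his own action. The agent who clears the market in step 3 is neither a dealer nor the agent drawn in step 2, so his final bundle does not depend on his own action either. Up to a term that he cannot affect, $2n$ times the payoff of agent $\ell$ is therefore
$$h^\ell(a^\ell,G^{j(\ell)})-\tfrac12F^\ell(G^{j(\ell)})\sum_{i:\,j(i)=\ell}\big(Q+f^i(a^i,G^\ell)\big),\tag{6}$$
where the sum is empty for $\ell\ge3$. His order enters only the first term, and his announcement only the second.

Take a correlated equilibrium. By (6) and Lemma 2(ii), bluffs have probability zero. Let $G^*$ be the distribution function of a point mass in $\psi^{-1}(W)$. By Lemma 2(iii), $f^i(a^i,G^*)=0$ almost surely for every $i$. Put
$$\Phi^1:=\frac1{n-1}\sum_{i\ne1}f^i(a^i,G^1),\qquad\Phi^2:=f^1(a^1,G^2).$$
By (6), dealer 1 cannot lower $\mathbb E[F^1(G^2)(Q+\Phi^1)]$ by changing his announcement, and dealer 2 cannot lower $\mathbb E[F^2(G^1)(Q+\Phi^2)]$.

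Because utility is not transferable, the two dealers weigh their fines by different random factors. However, each dealer's factor is a function of the other's announcement, so the other can use it to scale a deviation. For $0<\varepsilon\le1/L$ consider the unilateral deviations
$$G^1\mapsto G^1+\varepsilon F^2(G^1)(G^*-G^1),\qquad G^2\mapsto G^2+\varepsilon F^1(G^2)(G^*-G^2).$$
Each stays in $\Pi$ and depends only on the deviator's own action.

The resulting expected losses are quadratic in $\varepsilon$, and their derivatives at 0 must be nonnegative. Write $Y:=F^1(G^2)F^2(G^1)\ge\kappa^2$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. Since $f^i(a^i,\cdot)$ is affine and vanishes at $G^*$, we get
$$\mathbb E\big[Y\big(2\langle G^1-G^2,G^*-G^1\rangle-\Phi^1\big)\big]\ge0,$$
$$\mathbb E\big[Y\big(2\langle G^2-G^1,G^*-G^2\rangle-\Phi^2\big)\big]\ge0.$$
The two inner products add up to $-Q$. Hence
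$$\mathbb E\big[Y(2Q+\Phi^1+\Phi^2)\big]\le0.$$
So, almost surely, $G^1=G^2$ and $f^i(a^i,G^{j(i)})=0$ for all $i$. In particular $\theta^1=\theta^2=:\theta$.

Let $\gamma^i$ be as in Lemma 3(ii) for this random quote. Agent $i$ cannot gain by switching to a fixed order, so Lemma 2(i) gives
$$0\le\gamma^i\le\mathbb E\big[h^i(a^i,G^{j(i)})\big]\le-\tfrac14\kappa\,\mathbb E[(\lambda^i)^2].$$
Thus all orders are almost surely null, and all $\gamma^i$ vanish. By Lemma 3(ii), $\theta\in W$ almost surely. No order is filled and nothing is forfeited, so the outcome is $\theta$.

Conversely, lift a lottery over $W$ to $Z$ by the Borel map $\theta\mapsto\min\psi^{-1}(\theta)$. Let both dealers announce the resulting distribution, and let all orders be null. Then (6) equals 0 for every agent, and by Lemma 2(i) no deviation makes it positive. □

For dynamics we use the main theorem of Hart and Mas-Colell (2000). It states that if all players of a finite game use their *conditional* regret-matching procedure, with a large enough inertia parameter, then the empirical distributions of play converge almost surely to the set of correlated equilibria. For an action profile $s$ of $\mathcal D$, let $\operatorname{dist}(s)$ be the expected distance from the outcome to $W$.

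**Corollary 8.** *Assume (W) and $n\ge4$, and let $\eta>0$. Restrict the actions in $\mathcal D$ to sufficiently fine finite nets. If all agents use conditional regret-matching, then the profiles $s_t$ played satisfy $\limsup_T T^{-1}\sum_{t\le T}\operatorname{dist}(s_t)\le\eta$ almost surely.*

**Proof.** It suffices to show that $\mathbb E[\operatorname{dist}]\le\eta$ in every correlated equilibrium of a fine enough finite game. Otherwise, take violating equilibria along nets whose mesh tends to zero, and let $\mu$ be a weak limit point. By continuity, $\mathbb E_\mu[\operatorname{dist}]\ge\eta$.

Let $U^i$ be agent $i$'s payoff in $\mathcal D$, let $b^i$ be one of his actions, and let $\chi\ge0$ be a continuous function of his action. Approximating $b^i$ by net points and passing to the limit in the equilibrium conditions gives
$$\mathbb E_\mu\big[\chi(s^i)\big(U^i(b^i,s^{-i})-U^i(s)\big)\big]\le0.$$
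So the gain from $b^i$, conditional on $s^i$, is almost surely nonpositive. By separability and uniform continuity this holds for all $b^i$ simultaneously. Thus $\mu$ is a correlated equilibrium of $\mathcal D$, contradicting Theorem 7. □

**Remarks.** *(a)* Testing a correlated equilibrium by small moves toward a fixed action profile is the method of Neyman (1997) and Ui (2008). Weights that depend on a player's own action appear in the study of best-response equivalence by Morris and Ui (2004).

*(b)* Unlike $\mathcal L$, the game $\mathcal D$ is infinite-dimensional, and the argument of Section 4.1 does not keep the consumption of the market-clearing agent nonnegative. We do not know whether the conclusion of Theorem 7 can be obtained by a compact continuous game with finite-dimensional actions, or with three agents.
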